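\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{{\mathcal S}(n)}
\newcommand{\Ln}{{\mathcal L}_n}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Limits of Rounding in the Elliptope with Gaussian Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We prove a lower bound for rounding the semidefinite relaxation of
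max-cut on $n$ nodes with i.i.d.\ centered Gaussian weights.  It
applies to every method that uses only the optimal solution of the
relaxation to list $e^{o(n)}$ cuts, whatever its running time.  With
probability tending to one, no listed cut has more than $2/\pi+o(1)$
times the value of the relaxation, and every listed cut is
asymptotically orthogonal to the maximum cut.  We show that the
iterated linear optimization of Felzenszwalb, Klivans and Paul attains
the constant $2/\pi$ in this model.  Finally, when their iteration
starts in a uniformly random direction from the center of the
elliptope, the distance from the vertex it finds to the vertex closest
to the start is asymptotically the diameter of the elliptope.
\end{abstract}

\section{Introduction}

We determine how well the solution of the semidefinite programming
(SDP) relaxation of max-cut can be rounded, without further use of the
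weights, when the weights are Gaussian.  The relaxation maximizes a
linear function $M \cdot X$ over the elliptope $\Ln$, and the cuts are
the vertices of $\Ln$ (\cite{GW,LP}).  Felzenszwalb, Klivans and Paul
\cite{FKP} round the solution by using it as the next objective and
repeating.  They prove that a fixed point of this process attracts a
neighborhood if and only if it is a vertex, and they interpret each
step as a relaxed search for the closest vertex.  They note that the
process generically finds the closest vertex for $n=3$ but can miss it
for larger $n$, and they ask which starting points lead to a given
vertex.  In their experiments with max $k$-cut the method outperforms
randomized rounding (\cite{clustering}).

The process never returns to the weights after its first step.  We
show that this feature alone limits it.  For a normalized Gaussian
matrix $M$ and large $n$, the relaxation has value about $2n$ and the
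best vertex has value about $1.526n$.  Consider any map that takes the
SDP solution to a list of $e^{o(n)}$ vertices.  With high probability
none of them has value above $(4/\pi+o(1))n \approx 1.273n$, as shown
in Theorem~\ref{thm:value}.  Moreover, all of them are asymptotically
orthogonal to all nearly optimal vertices, Theorem~\ref{thm:overlap}.
Thus the exact SDP solution does not allow one to guess the maximum
cut on a larger fraction of the nodes than a coin toss does.  In
Theorem~\ref{thm:iteration} we show that iterated linear optimization
attains $4/\pi$.  For these weights it is therefore asymptotically
optimal in its class, and yet it ends asymptotically as far from the
closest vertex as the elliptope allows.

Earlier limits on rounding come from specially constructed graphs.  On
some of them no cut is close to the SDP value, and on others the
hyperplane cuts are poor (\cite{Karloff,FS}).  Here the instance is
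typical, better cuts exist, and the rounding is arbitrary.  For
Gaussian weights the value $4/\pi$ is known from taking signs in the
leading eigenvector (\cite{ALR}).  The SDP value was found by
Montanari and Sen \cite{MS} (see also \cite{Hansen}).  As far as we
know, the only previous bound for an arbitrary rounding in this model
was the optimum itself.

The proofs study the distribution of $M$ given the SDP solution.  This
distribution lives on a normal cone of the elliptope.  We show that it
is dominated by a model with fresh Gaussian noise on the kernel of the
solution.

\section{Gaussian Weights}
\label{sec:gaussian}

We write $\Sn$ for the symmetric matrices of order $n$, with $A \cdot
B = \tr(AB)$.  The Euclidean norm of a vector or matrix is
$\|\cdot\|$ and the operator norm is $\|\cdot\|_\op$.  Let
$$\Ln = \{X \in \Sn \mid X \succcurlyeq 0,\ X_{i,i}=1\}, \qquad
T(A) = \argmax_{X \in \Ln} A \cdot X.$$
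The vertices of $\Ln$ are the matrices $\sigma\sigma^\top$ with
$\sigma \in \Sigma = \{-1,1\}^n$.  Let
$$H(A) = \max_{\sigma \in \Sigma} \sigma^\top A \sigma.$$

Throughout, $M$ and $G$ are random matrices with density proportional
to $\exp(-n\|A\|^2/4)$ on $\Sn$.  The entries above the diagonal are
independent with variance $1/n$, and the distribution is invariant
under orthogonal conjugation.  With edge weights $-M_{i,j}$ the cut
$\sigma$ has weight $(\sigma^\top M\sigma - \mathbf{1}^\top
M\mathbf{1})/4$.  The second term has order $\sqrt n$ and can be
ignored.  An event holds \emph{with high probability} if its
probability tends to $1$ as $n \to \infty$.

We use the following known facts.

\begin{itemize}
\item[(F1)] The normal cone $N(X) = \{A \mid X \in T(A)\}$ consists of
  the matrices $D-Z$ with $D$ diagonal, $Z \succcurlyeq 0$ and $ZX=0$
  (\cite{LP}).  The pair $(D,Z)$ is unique because $X_{i,i}=1$.

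\item[(F2)] Let $X = VV^\top \in \Ln$ have rank $r$, where $V$ has
  rows $v_i \in \reals^r$.  Then $X$ is an extreme point exactly when
  the $v_iv_i^\top$ span ${\mathcal S}(r)$ (\cite{LT}).  A convex
  function is differentiable almost everywhere, so $T(M)$ is almost
  surely a single point.  It is then extreme and has rank at most
  $\sqrt{2n}$.

\item[(F3)] If $F$ is $L$-Lipschitz then $\E e^{t(F(G)-\E F(G))} \le
  e^{t^2L^2/n}$.  Hence $F(G)$ exceeds its mean by $a$ with
  probability at most $e^{-na^2/(4L^2)}$.  The distance from $G$ to a
  set of probability at least $1/2$ exceeds $a$ with probability at
  most $e^{-na^2/4}$.  The same bounds hold, with other absolute
  constants, on the unit sphere of $\reals^n$ (see, e.g.,
  \cite{Ledoux}).

\item[(F4)] Let $\rho$ be the semicircle law on $[-2,2]$.  Let
  $\cT_\eta$ be the set of matrices in $\Sn$ whose $i$-th smallest
  eigenvalue is within $\eta$ of the $i/n$ quantile of $\rho$ for all
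  $i$.  For fixed $\eta>0$, fixed $0 \le \lambda < 1$ and any
  deterministic unit vector $w$, we have $G+\lambda ww^\top \in
  \cT_\eta$ with high probability (Wigner's theorem and \cite{CDF}).

\item[(F5)] $M \cdot T(M)/n \to 2$ in probability (\cite{MS}).  Also
  $H(M)/n$ converges in probability and in mean to a constant $e_*$
  (\cite{GT}).  This is the ground state energy of the
  Sherrington--Kirkpatrick model.  Its numerical value $e_* \approx
  1.526$ is not used in the proofs.
\end{itemize}

When a point $X \in \Ln$ is understood, $\Pi$ is the orthogonal
projection onto its range and $A_\perp = (I-\Pi)A(I-\Pi)$.  For $M \in
N(X)$ we write $M=D-Z$ as in (F1) and set $\Gamma = D-2I$.  Note that
\begin{equation}
(M-2I)\Pi = \Gamma\Pi.
\label{eqn:gamma}
\end{equation}

\subsection{The range of the solution}

We first show that every vector in the range of $T(M)$ is an
approximate leading eigenvector of $M$ with approximately Gaussian
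entries.

\begin{definition}
For a unit vector $x \in \reals^n$ let $d(x)$ be the quadratic
Wasserstein distance between the standard normal distribution and the
empirical distribution of the entries of $\sqrt n\,x$.  A subspace is
\emph{$\eta$-Gaussian} if $d(x) \le \eta$ for all of its unit vectors.
\end{definition}

The function $d$ is $1$-Lipschitz, and $\E d(\theta) \to 0$ for a
uniformly random unit vector $\theta$.  Also
\begin{equation}
\left| \|x\|_1/\sqrt n - \sqrt{2/\pi} \right| \le d(x).
\label{eqn:l1}
\end{equation}

\begin{proposition}
\label{prop:range}
Let $X=T(M)$ and fix $\eta>0$.  With high probability,
\begin{itemize}
\item[(a)] $\|\Gamma\| \le \eta\sqrt n$.
\item[(b)] $\|\Gamma\Pi\|_\op \le \eta$ and $\|M-2\Pi-M_\perp\|_\op \le 2\eta$.
\item[(c)] The range of $X$ is $\eta$-Gaussian.
\end{itemize}
\end{proposition}
\begin{proof}
Write $X=VV^\top$.  The rows of $V$ are unit vectors, so $\|\Gamma\| =
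\|\Gamma V\| = \|(M-2I)V\|$.  Let $\lambda_1 = 2+o(1)$ be the largest
eigenvalue of $M$.  Part (a) follows from (F5) and
$$\|(\lambda_1 I-M)V\|^2 \le 2\|M\|_\op\,(\lambda_1 n - M \cdot X) = o(n).$$

For part (b) fix $\kappa>0$ and let $f(t) = 1/((t-2)^2+\kappa^2)$.
Given the eigenvalues of $M$, its eigenvectors are uniformly
distributed.  So for a fixed unit vector $b$, the probability that
$b^\top f(M)b$ differs from $\tr f(M)/n$ by a given constant is
exponentially small.  If $k=o(n)$, the unit vectors with at most $k$
nonzero entries have nets of size $e^{o(n)}$ at every fixed scale.
Therefore
\begin{equation}
b^\top f(M) b = \|b\|^2 \int f \,d\rho + o(1)
\label{eqn:sparse}
\end{equation}
in probability, uniformly over $b$ with at most $k$ nonzero entries
and $\|b\| \le 5$.

By (a) there is a sequence $\delta_n \to 0$ such that, with high
probability, $|\Gamma_{i,i}| > \delta_n$ for at most $\delta_n n$
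indices.  Let $x$ be a unit vector in the range of $X$ and let $b =
(M-2I)x = \Gamma x$.  Then $\|b\| \le 5$, and $b$ is within $\delta_n$
of its restriction to these indices.  So (\ref{eqn:sparse}) holds for
$b$, uniformly in $x$.  On the other hand $b^\top f(M)b \le 1$,
because $(t-2)^2f(t) \le 1$.  The density of $\rho$ vanishes like a
square root at $2$, so $\int f\,d\rho \to \infty$ as $\kappa \to 0$.
This proves the first bound in (b).  The second follows from
(\ref{eqn:gamma}) and
$$M-2\Pi-M_\perp = (M-2I)\Pi + \Pi(M-2I)(I-\Pi).$$

For part (c) we use the net argument from Milman's proof of
Dvoretzky's theorem.  The span $W$ of the leading $\lfloor \alpha n
\rfloor$ eigenvectors of $M$ is a uniformly random subspace.  Apply
(F3) to $d$ at each point of an $\eta/4$-net of the unit sphere of
$W$.  For a small enough constant $\alpha>0$, a union bound shows that
$W$ is $\eta/2$-Gaussian with high probability.  The other eigenvalues
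of $M$ are at most $2-g$ for a constant $g>0$.  For a unit vector $x$
in the range of $X$, the component orthogonal to $W$ has norm at most
$\|(M-2I)x\|/g$.  This tends to $0$ uniformly in $x$ by (b).
\end{proof}

\section{Normal Cones}
\label{sec:cones}

Proposition~\ref{prop:range} describes $M$ on the range of $X=T(M)$.
We now ask what $X$ reveals about $M_\perp$.  The starting point is a
change of variables on the normal bundle.  This is the computation
behind Weyl's tube formula, which has been used before for random SDPs
(see, e.g., \cite{AB}).

Let $\cM_r$ be the set of points of rank $r$ in $\Ln$.  It is the
intersection of the manifold of positive semidefinite matrices of rank
$r$ with the affine space $X_{i,i}=1$.  The two normal spaces at $X$
are $\{Z \in \Sn \mid ZX=0\}$ and the diagonal matrices, and they meet
only in $0$.  So $\cM_r$ is a smooth manifold of dimension
$n(r-1)-\binom r2$, and its normal space at $X$ is the span of $N(X)$.

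For $Z \succcurlyeq 0$ with $ZX=0$, define a quadratic form on the
tangent space of $\cM_r$ at $X$ by
$$q_Z(\xi) = 2\tr(Z\xi X^+\xi),$$
where $X^+$ is the pseudoinverse.  Let $h(Z)$ be its determinant in an
orthonormal basis, with $h=1$ if $r=1$.  The form $q_Z$ is positive
semidefinite and linear in $Z$.  Therefore $h$ is log-concave, and it
is non-decreasing in the semidefinite order.

\begin{lemma}
\label{lem:density}
On each $\cM_r$ the distribution of $T(M)$ is absolutely continuous
with respect to volume.  Given $T(M)=X$, the matrix $M=D-Z$ has
density on $N(X)$ proportional to
$$e^{-n\|M\|^2/4}\,h(Z).$$
\end{lemma}
\begin{proof}
Consider the map $(X,A) \mapsto A$ from the normal bundle of $\cM_r$
to $\Sn$.  It is the identity along each fiber.  So its Jacobian is
the absolute determinant of the second fundamental form of $\cM_r$ in
the direction $A$.

Let $X(t)$ be a curve in $\cM_r$ with $X(0)=X$ and $X'(0)=\xi$.  Split
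$X(t)$ into blocks along the range and kernel of $X$.  The rank
condition says $X_{22} = X_{21}X_{11}^{-1}X_{12}$, and $X_{12}(0)=0$.
Thus $X''(0)_\perp = 2(\xi X^+\xi)_\perp$.  Since $X''(0)$ has zero
diagonal, $(D-Z) \cdot X''(0) = -q_Z(\xi)$.  The Jacobian at $A = D-Z
\in N(X)$ is therefore $h(Z)$.

Almost every $A$ lies in exactly one normal cone.  The area formula
gives, for Borel $f \ge 0$,
$$\int_{T(A) \in \cM_r} f(T(A),A)\,dA
= \int_{\cM_r}\int_{N(X)} f(X,A)\,h(Z)\,dA\,dX.$$
Both claims follow.
\end{proof}

We write $\Pr_X$ and $\E_X$ for this conditional distribution.  It is
defined for almost every value $X$ of $T(M)$, and below we consider
only such $X$.  To compare it with a Gaussian we use an inequality of
Harg\'e.

\begin{proposition}[\cite{Harge}]
\label{prop:harge}
Let $A$ be a centered Gaussian vector.  Let $B$ have a log-concave
density with respect to the distribution of $A$.  Then $\E f(B-\E B)
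\le \E f(A)$ for every convex function $f$.
\end{proposition}

\begin{lemma}
\label{lem:compare}
Fix $X$ and a nonempty set $S \subseteq \Sigma$.  Let $F(A) =
\max_{\sigma \in S} \sigma^\top(2\Pi+A_\perp)\sigma$.  Then for $a>0$,
$${\Pr}_X\big(F(M) \ge \E F(G)+an\big) \le e^{-a^2n/4}.$$
\end{lemma}
\begin{proof}
Let $\bar M = \E_X M$ and let $w \in \ker X$ be nonzero.  In the span
of $N(X)$ consider a line with direction $\nu=-ww^\top$.  Moving in
this direction increases $Z$, so $h(Z)\mathbf{1}\{Z \succcurlyeq 0\}$
is non-decreasing along the line.  The Gaussian factor is an even
function of the coordinate $M \cdot \nu$.  Hence $\bar M \cdot \nu \ge
0$.  This shows $\bar M_\perp \preccurlyeq 0$, and so $F(M) \le
F(M-\bar M)$.

The projection of $G$ onto the span of $N(X)$ has the same $\perp$
part as $G$.  By Lemma~\ref{lem:density}, $\Pr_X$ has a log-concave
density with respect to the distribution of this projection.  The
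function $F$ is convex and $n$-Lipschitz.  By
Proposition~\ref{prop:harge} and (F3), for $t>0$,
$$\E_X e^{tF(M)} \le \E_X e^{tF(M-\bar M)} \le \E e^{tF(G)}
\le e^{t\E F(G)+t^2n}.$$
Now use Markov's inequality with $t=a/2$.
\end{proof}

Lemma~\ref{lem:compare} gives only upper bounds.  The next lemma
controls $M$ from both sides in a single direction.  The idea is to
exchange that direction with a random one while staying inside $N(X)$.

\begin{lemma}
\label{lem:reflect}
For every $0<\epsilon<1$ there are $\eta,c>0$ such that the following
holds for large $n$.  Let $X$ have rank $r \le \sqrt{2n}$ and let $w
\in \ker X$ be a unit vector.  Let ${\mathcal B}$ be the set of $M \in
N(X)$ with
$$|w^\top Mw| \ge \epsilon, \quad \|M\|_\op \le 3, \quad
|\tr M| \le \sqrt n, \quad \|\Gamma\| \le \eta\sqrt n, \quad
\|\Gamma w\| \le \eta.$$
Then $\Pr_X({\mathcal B}) \le e^{-cn}$.
\end{lemma}
\begin{proof}
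We take $\eta \le \epsilon/50$.  Let $z$ be a uniformly random unit
vector in $\ker X$.  Let $u = (w-z)/\|w-z\|$ and $O=I-2uu^\top$.  The
reflection $O$ exchanges $w$ and $z$ and fixes the range of $X$.  For
$M=D-Z$ define
$$M' = D-Z', \qquad Z' = OZO+\eta uu^\top.$$
For each $z$ the map $M \mapsto M'$ is injective, preserves volume,
and takes $N(X)$ into itself.

Fix $M \in {\mathcal B}$.  Call $z$ \emph{suitable} if $z \cdot w \le
0$ and $\|\Gamma z\| \le 3\eta$.  Since $\E\|\Gamma z\|^2 \le
\|\Gamma\|^2/(n-r) \le 2\eta^2$, this has probability at least
$1/2-2/9 > 1/4$.

Suppose $z$ is suitable.  Then $\|\Gamma u\| \le 3\eta$, and the matrix
$$M'-OMO = 2uu^\top\Gamma + 2\Gamma uu^\top - (4u^\top\Gamma u+\eta)uu^\top$$
has trace norm at most $25\eta$.  It follows that $\|M'\|^2 \le
\|M\|^2+175\eta$ and that $M'$ belongs to
$${\mathcal C}_z = \{A \in N(X) \mid \|A\|_\op \le 4,\
|\tr A| \le 2\sqrt n,\ |z^\top Az| \ge \epsilon/2\}.$$

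Next we compare $h(Z')$ with $h(Z)$.  We have $u^\top Zu =
u^\top(2I+\Gamma-M)u \le 6$.  Any vector $v$ equals $Ov+2(u \cdot
v)u$, so
$$v^\top Zv \le 2v^\top OZOv + 48(u \cdot v)^2 \le (48/\eta)\,v^\top Z'v.$$
Hence $q_{Z'} \ge (\eta/48)q_Z$.  Also $Z'-Z = ua^\top+au^\top$ for
some vector $a$.  So the two forms agree on the subspace $\{\xi \mid
X^+\xi u=0\}$, which has codimension at most $r$.  If $h(Z)>0$, at
most $r$ eigenvalues of $q_{Z'}$ relative to $q_Z$ are below $1$, and
none is below $\eta/48$.  In all cases
$$h(Z') \ge (\eta/48)^r h(Z).$$
Since $r=o(n)$, the density of $\Pr_X$ at $M'$ is at least
$e^{-45\eta n}$ times the density at $M$ for large $n$.  Integrating
over $M \in {\mathcal B}$ and suitable $z$ gives
$$\tfrac14 e^{-45\eta n}\,{\Pr}_X({\mathcal B}) \le \E_z {\Pr}_X({\mathcal C}_z).$$

To bound the right side, fix $A$ with $\|A\|_\op \le 4$ and $|\tr A|
\le 2\sqrt n$.  The function $z^\top Az$ is $8$-Lipschitz and has mean
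$\tr(A_\perp)/(n-r) = O(n^{-1/2})$.  By (F3), $A \in {\mathcal C}_z$
with probability at most $e^{-c_0\epsilon^2n}$ for an absolute
constant $c_0>0$.  By Fubini's theorem the right side satisfies the
same bound.  It remains to choose $\eta$ with $45\eta <
c_0\epsilon^2$.
\end{proof}

\section{Rounding}
\label{sec:rounding}

\begin{definition}
A \emph{rounding of size $k$} is a Borel map $R$ that assigns to each
$X \in \Ln$ a set $R(X) \subseteq \Sigma$ with at most $k$ elements.
\end{definition}

There is no condition of continuity or efficiency.  Our bounds hold
for all members of $R(T(M))$ at once, so the weights may be used to
choose among them.  The estimates are uniform in $R$, so they also
hold if $R$ is drawn at random independently of $M$.

\begin{example}[Hyperplane cuts]
\label{ex:hyperplane}
A \emph{hyperplane cut} of $X$ is a vector $\sign(x)$, where $x$ is in
the range of $X$ and has no zero entry.  These are the possible
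outputs of the method in \cite{GW}.  Since $n$ hyperplanes divide
$\reals^r$ into at most $(n+1)^r$ regions, an extreme point has
$e^{O(\sqrt n\log n)}$ hyperplane cuts.  Listing all of them at
extreme points, and nothing elsewhere, is a rounding of size
$e^{o(n)}$.
\end{example}

\begin{example}[Local changes]
Take a rounding of size $e^{o(n)}$ and a sequence $k=o(n)$.  Adding
all vectors that differ from a listed one in at most $k$ entries gives
another rounding of size $e^{o(n)}$.  This covers any subsequent
search that uses the weights but moves at most $k$ nodes.
\end{example}

\subsection{The value of a rounding}

\begin{theorem}
\label{thm:value}
Let $M$ be the Gaussian matrix of Section~\ref{sec:gaussian}.  For
every $\epsilon>0$ there is $c>0$ such that for any rounding $R$ of
size $e^{cn}$, with high probability,
$$y^\top My \le (4/\pi+\epsilon)n \quad \text{for all } y \in R(T(M)).$$
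Moreover, with high probability every hyperplane cut $y$ of $T(M)$
satisfies $|y^\top My - 4n/\pi| \le \epsilon n$.
\end{theorem}
\begin{proof}
Assume $\epsilon<1$ and let $X=T(M)$.  The terms $o(1)$ below tend to
$0$ in probability, uniformly in $y \in \Sigma$.  By
Proposition~\ref{prop:range}(c) and (\ref{eqn:l1}),
\begin{equation}
\|\Pi y\| = \max_x\, y \cdot x \le \max_x \|x\|_1
= \big(\sqrt{2/\pi}+o(1)\big)\sqrt n,
\label{eqn:proj}
\end{equation}
where $x$ runs over the unit vectors in the range of $X$.  So with
high probability $\|y-\Pi y\| \ge \sqrt n/2$ for all $y$.  The unit
vector $w_y$ in the direction of $y-\Pi y$ then satisfies
$$\|\Gamma w_y\| \le 2\|\Gamma\|/\sqrt n + 2\|\Gamma\Pi\|_\op = o(1).$$
By Proposition~\ref{prop:range}(b),
\begin{equation}
y^\top My = 2\|\Pi y\|^2 + \|y-\Pi y\|^2\,w_y^\top Mw_y + o(n).
\label{eqn:value}
\end{equation}

The vectors $w_y$ with $y \in R(X)$ depend only on $X$.  Apply
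Lemma~\ref{lem:reflect} with $\epsilon/2$ to each of them, and let $c$
be half the constant in that lemma.  By a union bound, with high
probability $M$ lies in none of the sets ${\mathcal B}$.  The last
four conditions defining ${\mathcal B}$ hold with high probability for
all $y$ at once.  Therefore $|w_y^\top Mw_y| < \epsilon/2$ for all $y
\in R(X)$.  Now (\ref{eqn:proj}) and (\ref{eqn:value}) give the first
claim.

For the second claim use the rounding in
Example~\ref{ex:hyperplane}.  If $y=\sign(x)$ for a unit vector $x$ in
the range of $X$ then $\|\Pi y\| \ge y \cdot x = \|x\|_1$.  So $\|\Pi
y\|^2 = (2/\pi+o(1))n$ in (\ref{eqn:value}).
\end{proof}

\subsection{The overlap with optimal cuts}

A cut of low value could still agree with the maximum cut on a clear
majority of the nodes.  To rule this out we study the matrix
$2\Pi+G_\perp$ from Lemma~\ref{lem:compare}.  Adding $\lambda ww^\top$
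to $G$ has a probability cost of order $\lambda^2n$ in the exponent.
If nearly optimal cuts were correlated with $w$, it would raise the
optimum by order $\lambda n$.  The next lemma shows that such a gain
is much less likely than this.

The lemma follows from Theorems~1.2 and~1.3 in \cite{CGKLM}.  We
include a short derivation from the disorder chaos theorem of Chen,
Handschy and Lerman \cite{CHL}.

\begin{lemma}
\label{lem:tail}
For every $K \ge 1$ and every sufficiently small $t>0$, for large $n$,
$$\Pr\big(H(G) \ge (e_*+t)n\big) \le e^{-Kt^2n}.$$
\end{lemma}
\begin{proof}
Choose $\kappa,\tau>0$ with $256\kappa^2 = 16\tau = 1/(2K)$.  For
$j=1,2$ let $M^j = \sqrt{1-\tau}\,G+\sqrt\tau\,G^j$, where $G^1,G^2$
are independent copies of $G$.  Inequality (4) in \cite{CHL} gives
$\delta>0$ such that, with high probability,
\begin{equation}
\max_{|\sigma_1 \cdot \sigma_2| \ge \kappa n}
\big(\sigma_1^\top M^1\sigma_1+\sigma_2^\top M^2\sigma_2\big)
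\le H(M^1)+H(M^2)-\delta n.
\label{eqn:chaos}
\end{equation}

Let $f(A) = \E(H(M^1) \mid G=A)$.  Let ${\mathcal G}$ be the set of
$A$ such that $f(A) \le (e_*+t/4)n$ and, given $G=A$,
(\ref{eqn:chaos}) fails with probability at most $\kappa^2$.  Then $G
\in {\mathcal G}$ with high probability.

Condition on $G=A \in {\mathcal G}$ and let $\|U\| \le \delta/5$.  Let
$\sigma_j$ attain $H(M^j+\sqrt{1-\tau}\,U)$.  Then $\sigma_j^\top
M^j\sigma_j \ge H(M^j)-2\delta n/5$, so (\ref{eqn:chaos}) forces
$|\sigma_1 \cdot \sigma_2| < \kappa n$.  Since $\nabla f(A+U) =
\sqrt{1-\tau}\,\E\sigma_1\sigma_1^\top$,
$$\|\nabla f(A+U)\|^2 \le \E(\sigma_1 \cdot \sigma_2)^2 \le 2\kappa^2n^2.$$
Suppose $t/(8\kappa) \le \delta/5$.  Then $f \le (e_*+t/2)n$ within
distance $t/(8\kappa)$ of ${\mathcal G}$.  Apply (F3) first to $G$ and
then to $G^1$.  We obtain
$$\Pr\big(H(M^1) \ge (e_*+t)n\big)
\le e^{-t^2n/(256\kappa^2)} + e^{-t^2n/(16\tau)} = 2e^{-2Kt^2n}.$$
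Finally, $M^1$ has the same distribution as $G$.
\end{proof}

\begin{lemma}
\label{lem:transfer}
Fix $0<\eta<1$.  The following holds for large $n$.  If $\Pi$ is the
projection onto a deterministic $\eta$-Gaussian subspace of dimension
$r \ge 1$, then for all $b$,
$$\Pr\big(H(2\Pi+G_\perp) \ge bn,\ G \in \cT_\eta\big)
\le 4(3/\eta)^r \Pr\big(H(G) \ge (b-27\eta)n\big).$$
\end{lemma}
\begin{proof}
For a unit vector $x$ let
$$A_x = 2xx^\top+(I-xx^\top)G(I-xx^\top), \qquad
p(x,b) = \Pr\big(H(A_x) \ge bn,\ G \in \cT_\eta\big).$$
When $G \in \cT_\eta$ we have $\|A_x-A_{x'}\|_\op \le 8\|x-x'\|$.

Given $\sigma$, choose a unit vector $x$ in the subspace such that
$\Pi\sigma$ is a multiple of $x$.  Then $\Pi\sigma = xx^\top\sigma$,
and so $\sigma^\top(2\Pi+G_\perp)\sigma = \sigma^\top A_x\sigma$.  The
unit sphere of the subspace has an $\eta$-net with at most
$(3/\eta)^r$ points.  So the left side in the lemma is at most
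$(3/\eta)^r p(x,b-8\eta)$ for some $x$ with $d(x) \le \eta$.

Let $\theta$ be a uniformly random unit vector independent of $G$.
With probability at least $1/2$ we have $d(\theta) \le \eta$.  In that
case some permutation of the entries of $x$ is within $2\eta$ of
$\theta$.  Permuting the entries of $x$ does not change $p$.  Therefore
$$p(x,b-8\eta) \le 2\,\E_\theta\, p(\theta,b-24\eta).$$

The matrix $A_\theta$ has the eigenvalue $2$, and its other
eigenvalues interlace those of $G$.  So $G \in \cT_\eta$ implies
$A_\theta \in \cT_{2\eta}$ for large $n$.  Both $A_\theta$ and $G$
have orthogonally invariant distributions.  We can therefore couple
$A_\theta$ with a copy $G'$ of $G$ so that they have independent
spectra and the same ordered eigenvectors.  Given $A_\theta$, we have
$G' \in \cT_\eta$ with probability at least $1/2$.  If also $A_\theta
\in \cT_{2\eta}$ then $\|A_\theta-G'\|_\op \le 3\eta$.  Thus
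$$\E_\theta\, p(\theta,b-24\eta) \le 2\Pr\big(H(G') \ge (b-27\eta)n\big),$$
which completes the proof.
\end{proof}

We can perturb $2\Pi+G_\perp$ only in directions orthogonal to the
range of $\Pi$.  This is enough, because sign vectors cannot
distinguish two vectors that are close in the $\ell_1$ norm.

\begin{lemma}
\label{lem:kernel}
For every $0<\epsilon<1$ there are $\beta,\eta_0>0$ with the following
property.  If $W$ is an $\eta_0$-Gaussian subspace and $y \in \Sigma$,
there is a unit vector $w \perp W$ such that $(\sigma \cdot w)^2 \ge
\beta n$ for all $\sigma \in \Sigma$ with $|\sigma \cdot y| \ge
\epsilon n$.
\end{lemma}
\begin{proof}
Let $L=2/\epsilon$.  Let $2p$ be the probability that a standard
normal variable has absolute value at least $L+1$, and let
$\eta_0=\sqrt p$.  Define
$$C = \{v \in \reals^n \mid \|v\|_1 \le n/L,\ \|v\|_\infty \le 1/(Lp)\}.$$
Let $x \in W$ be a unit vector and let $J = \{i \mid \sqrt n\,|x_i|
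\ge L\}$.  Markov's inequality in the coupling that attains $d(x)$
gives $|J| \ge pn$.  Set $v_i = n\sign(x_i)/(L|J|)$ for $i \in J$ and
$v_i=0$ otherwise.  Then $v \in C$ and $v \cdot x \ge \sqrt n \ge y
\cdot x$.

Thus no vector in $W$ separates the projection of $y$ onto $W$ from
the projection of $C$.  So there is $v \in C$ with $y-v \perp W$.  If
$|\sigma \cdot y| \ge \epsilon n$ then $|\sigma \cdot (y-v)| \ge
\epsilon n/2$.  Also $0 < \|y-v\| \le (1+1/(Lp))\sqrt n$.  We take $w
= (y-v)/\|y-v\|$.
\end{proof}

We can now prove the second lower bound.

\begin{theorem}
\label{thm:overlap}
Let $M$ be the Gaussian matrix of Section~\ref{sec:gaussian}.  For
every $\epsilon>0$ there is $c>0$ such that for any rounding $R$ of
size $e^{cn}$, with high probability,
$$|y \cdot \sigma| < \epsilon n$$
for all $y \in R(T(M))$ and all $\sigma \in \Sigma$ with $\sigma^\top
M\sigma \ge H(M)-cn$.
\end{theorem}
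\begin{proof}
Assume $\epsilon<1$ and take $\beta,\eta_0$ from
Lemma~\ref{lem:kernel}.  Choose $0<t<1$ so that Lemma~\ref{lem:tail}
holds with $K=\max(1,16/\beta^2)$ and so that $\lambda = 4t/\beta <
1$.  Let $\eta = \min(\eta_0,t/27)$.

Fix $X$ of rank at most $\sqrt{2n}$ with $\eta$-Gaussian range, and
fix $y \in \Sigma$.  The estimates below are uniform in $X$ and $y$.
Let $w \in \ker X$ be the vector from Lemma~\ref{lem:kernel}, and let
$$F_y(A) = \max_{|\sigma \cdot y| \ge \epsilon n}
\sigma^\top(2\Pi+A_\perp)\sigma.$$
By the choice of $w$,
\begin{equation}
H\big(2\Pi+(G+\lambda ww^\top)_\perp\big) \ge F_y(G)+\lambda\beta n = F_y(G)+4tn.
\label{eqn:gain}
\end{equation}

Let ${\mathcal A} = \{A \in \cT_\eta \mid H(2\Pi+A_\perp) \ge
(e_*+2t)n\}$.  Lemmas~\ref{lem:tail} and~\ref{lem:transfer} give
$\Pr(G \in {\mathcal A}) \le e^{-\lambda^2n+o(n)}$.  The likelihood
ratio of $G+\lambda ww^\top$ with respect to $G$ has second moment
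$e^{\lambda^2n/2}$.  By the Cauchy--Schwarz inequality,
$$\Pr(G+\lambda ww^\top \in {\mathcal A})
\le e^{\lambda^2n/4}\Pr(G \in {\mathcal A})^{1/2}
\le e^{-\lambda^2n/4+o(n)}.$$
By (F4), $G+\lambda ww^\top \in \cT_\eta$ with high probability.  So
with high probability the left side of (\ref{eqn:gain}) is below
$(e_*+2t)n$, and then $F_y(G) \le (e_*-2t)n$.  By (F3), $\E F_y(G) \le
(e_*-2t)n+O(\sqrt n)$.  Lemma~\ref{lem:compare} with $a=t/2$ now
gives, for large $n$,
$${\Pr}_X\big(F_y(M) \ge (e_*-t)n\big) \le e^{-t^2n/16}.$$

Let $c=t^2/32$ and take a union bound over $y \in R(X)$.  By (F2) and
Proposition~\ref{prop:range}(c), $X=T(M)$ satisfies our assumptions
with high probability.  By Proposition~\ref{prop:range}(b), with high
probability every $\sigma$ with $|\sigma \cdot y| \ge \epsilon n$ for
some $y \in R(X)$ has
$$\sigma^\top M\sigma \le (e_*-t)n+o(n) < H(M)-cn.$$
This is the claim.
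\end{proof}

In both theorems the size $e^{cn}$ is best possible up to the value of
$c$, since the list $\Sigma$ has $2^n$ elements.

\section{Iterated Optimization}
\label{sec:iteration}

We now apply the bounds to the process $X_{t+1}=T(X_t)$ of \cite{FKP}.
We need to know that it almost surely stops, and that it stops at a
hyperplane cut of $X_1$.

\subsection{Reaching a vertex}

The relation $XX'=DX'$ in the next lemma appears in \cite{FKP}.

\begin{lemma}
\label{lem:step}
If $X$ is an extreme point of $\Ln$ then $T(X)$ is a single extreme
point $X'$.  There is a diagonal matrix $D \succ 0$ with $XX'=DX'$.
In particular $\range(X') \subseteq D^{-1}\range(X)$.
\end{lemma}
\begin{proof}
Choose $X' \in T(X)$ and write $X=D-Z$ as in (F1), with $ZX'=0$.  Then
$D_{i,i} \ge 1$.  For any $X'' \in \Ln$ we have $X \cdot X'' = \tr
D-Z \cdot X''$.  So every maximizer $X''$ has $ZX''=0$, that is,
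$XX''=DX''$.  Write $X=VV^\top$ as in (F2).  It follows that
$D(X'-X'')D = VAV^\top$ for a symmetric $A$.  The diagonal vanishes,
so $v_i^\top Av_i=0$ for all $i$, and $A=0$ by (F2).  A unique
maximizer is an extreme point.
\end{proof}

So the rank never increases.  The next two lemmas show that it almost
surely falls to $1$.  Both use the contraction argument for the
uniqueness of Lewis weights (see, e.g., \cite{CP}).

\begin{lemma}
\label{lem:null}
If ${\mathcal N}$ is a null subset of $\cM_s$, the extreme points $X
\in \cM_r$ with $T(X) \in {\mathcal N}$ form a null subset of $\cM_r$.
\end{lemma}
\begin{proof}
Suppose $X'=T(X)=UU^\top$ has rank $s$, where $U$ has rows $u_i \in
\reals^s$.  Then $XU=DU$.  The Schur complement
$$B = X-XU(U^\top XU)^{-1}U^\top X = X-DU(U^\top DU)^{-1}U^\top D$$
is positive semidefinite of rank $r-s$, and $BX'=0$.

We claim $(X',B)$ determines $D$, and hence $X$.  We have
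$$D_{i,i}^2\; u_i^\top(U^\top DU)^{-1}u_i = 1-B_{i,i}.$$
Let $\tilde D \succ 0$ be another solution and let $a = \max_i
D_{i,i}/\tilde D_{i,i}$.  Then $U^\top DU \preccurlyeq aU^\top\tilde
DU$, and the equations give $D_{i,i}^2 \le a\tilde D_{i,i}^2$.  So $a
\le 1$, and $D=\tilde D$ by symmetry.

The pairs $(X',B)$ with these ranks, $B \succcurlyeq 0$ and $BX'=0$
form a smooth bundle over $\cM_s$ of dimension
$$\dim\cM_s+(n-s)(r-s)-\binom{r-s}2 = \dim\cM_r.$$
The map $X \mapsto (X',B)$ is injective and semialgebraic.  So it is a
local diffeomorphism outside a set of dimension less than
$\dim\cM_r$, and preimages of null sets are null.  The part of the
bundle over ${\mathcal N}$ is null.
\end{proof}

\begin{lemma}
\label{lem:escape}
For $s \ge 2$, the set $\Omega$ of extreme points whose entire orbit
under $T$ lies in $\cM_s$ is null in $\cM_s$.
\end{lemma}
\begin{proof}
Fix unit vectors $v_1,\ldots,v_n \in \reals^s$ such that the
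$v_iv_i^\top$ span ${\mathcal S}(s)$.  For $P \succ 0$ let $\ell_i(P)
= v_i^\top Pv_i$, and let $X(P)$ be the Gram matrix of the unit
vectors $u_i(P) = P^{1/2}v_i/\sqrt{\ell_i(P)}$.  This is an extreme
point of rank $s$.  It suffices to show that $\Omega' = \{P \mid X(P)
\in \Omega\}$ is null.  Indeed, Fubini's theorem then gives one $P$
with $X(P) \notin \Omega$ for almost all such $(v_i)$.  For this $P$
the map $(v_i) \mapsto X(P)$ is a submersion onto the extreme points
in $\cM_s$.

We consider $P$ up to scaling, with the $GL(s)$-invariant measure
$\mu$.  We will show that $T$ acts on $\Omega'$ by an injective map
with Jacobian greater than $1$ almost everywhere, and that
$\mu(\Omega')<\infty$.  Since $\Omega'$ is mapped into itself, this
forces $\mu(\Omega')=0$.

\emph{The map.}  Let $U$ have rows $u_i=u_i(P)$, and suppose $T(X(P))
= U'U'^\top$ has rank $s$, where $U'$ has $s$ columns.  By
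Lemma~\ref{lem:step}, $U'=D^{-1}UA$ with $A=U^\top U'$ invertible.
Multiplying by $U^\top$ gives $U^\top D^{-1}U=I$.  Let $P' =
P^{1/2}AA^\top P^{1/2}$.  Then $T(X(P))=X(P')$ and $D_{i,i}^2 =
\ell_i(P')/\ell_i(P)$.  Therefore
\begin{equation}
P^{-1} = \sum_i \frac{v_iv_i^\top}{\sqrt{\ell_i(P)\ell_i(P')}}.
\label{eqn:lewis}
\end{equation}
The map $P \mapsto P'$ is semialgebraic and commutes with scaling.
Suppose $P_1$ and $P_2$ have the same image, and let $a$ be least with
$P_1 \preccurlyeq aP_2$.  Then (\ref{eqn:lewis}) gives $P_1
\preccurlyeq \sqrt a\,P_2$.  So $a \le 1$, and $P_1=P_2$ by symmetry.

\emph{The Jacobian.}  The map is smooth near almost every point of its
domain.  Represent a tangent vector $\dot P$ by $Y = P^{-1/2}\dot
PP^{-1/2}$ modulo multiples of $I$.  In this representation $\mu$ is
given by the same volume form at every $P$.  Let $Y'$ represent the
image of $\dot P$, and let $u_i'=u_i(P')$.  Differentiating
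(\ref{eqn:lewis}) gives
$$2Y = \sum_i \big(u_i^\top Yu_i+u_i'^\top Y'u_i'\big)\frac{u_iu_i^\top}{D_{i,i}},
\qquad \text{where } \sum_i \frac{u_iu_i^\top}{D_{i,i}} = I.$$
Let $\osc(Y)$ be the largest eigenvalue of $Y$ minus the smallest.
This is a norm modulo multiples of $I$, and the display implies
$$\osc(Y) \le \max_i u_i'^\top Y'u_i' - \min_i u_i'^\top Y'u_i' \le \osc(Y').$$
So $Y \mapsto Y'$ is invertible.  The last inequality is strict when
$Y'=zz^\top$ and $z$ is not parallel to any $u_i'$.  Thus the inverse
takes the unit ball of $\osc$ onto a proper closed subset, and the
Jacobian exceeds $1$.

\emph{The volume.}  By (\ref{eqn:lewis}), $P^{-1}$ is in the cone
generated by the $v_iv_i^\top$ for every $P \in \Omega'$.  Inversion
preserves $\mu$.  By Carath\'eodory's theorem it suffices to consider
a cone with $m=s(s+1)/2$ linearly independent generators.  Write its
interior points, up to scaling, as $Q = \sum_{i=1}^m
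e^{t_i}v_iv_i^\top$ with $\sum t_i=0$.  In these coordinates $\mu$ is
a constant times $\det(Q)^{-(s+1)/2}dt$.

Relabel so that $t_1 \ge \cdots \ge t_m$.  By independence of the
generators, the first $\binom k2+1$ vectors $v_i$ span at least $k$
dimensions.  Choosing a basis greedily and using the Cauchy--Binet
formula gives
$$\log\det Q \ge \psi(t)-O(1), \qquad \psi(t) = \sum_{k=1}^s t_{\binom k2+1}.$$
The cone of ordered vectors $t$ with sum $0$ is generated by the
vectors $t_i = \mathbf{1}\{i \le j\}-j/m$ for $1 \le j<m$.  On such a
vector $\psi = k-2j/(s+1)$, where $\binom k2 < j \le \binom{k+1}2$.
This is positive, using $k+1<s+1$ when $k<s$ and $j<m$ when $k=s$.  So
$\psi(t)$ is at least a positive constant times $\|t\|$, and the
volume is finite.
\end{proof}

\begin{proposition}
\label{prop:stop}
Almost surely, iteration with $T$ from $X_1=T(M)$ reaches a vertex
$yy^\top$ in finitely many steps, and $y$ is a hyperplane cut of
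$X_1$.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:density}, \ref{lem:step} and~\ref{lem:null}, every
$X_t$ with $t \ge 1$ is almost surely extreme, and its distribution is
absolutely continuous on each $\cM_s$.  The rank is eventually
constant, and by Lemma~\ref{lem:escape} the constant is almost surely
$1$.  Points of rank $1$ are vertices and are fixed by $T$.  By
Lemma~\ref{lem:step}, $y$ is a positive diagonal matrix times a vector
$x$ in the range of $X_1$.  So $y=\sign(x)$.
\end{proof}

\subsection{The closest vertex problem}

Let $M^\circ$ be $M$ with its diagonal set to zero.  Let $X_0 =
I+aM^\circ$ for any $a>0$, possibly random, such that $X_0 \in \Ln$.
Then $X_0$ lies in a uniformly random direction from the center $I$ of
the elliptope.  For example, $X_0$ can be uniform in a ball around $I$
inside $\Ln$.  We have $T(X_0)=T(M)$.  All vertices have the same
norm, so the vertex $Y^*$ closest to $X_0$ is the one that maximizes
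$M \cdot Y$.  Thus iterating from $X_0$ is the same as rounding the
SDP solution with Gaussian weights.

Any $X,X' \in \Ln$ satisfy $\|X-X'\| \le \sqrt2\,n$, because $X \cdot
X' \ge 0$.

\begin{theorem}
\label{thm:iteration}
Let $X_0 = I+aM^\circ \in \Ln$ with $M$ Gaussian and $a>0$, and let
$Y^*$ be the vertex closest to $X_0$.  Almost surely, iteration with
$T$ from $X_0$ ends at a vertex $Y$.  As $n \to \infty$, in
probability,
$$\frac{M \cdot Y}{M \cdot T(M)} \to \frac2\pi, \qquad
\frac{M \cdot Y}{M \cdot Y^*} \to \frac4{\pi e_*} < 1, \qquad
\frac{\|Y-Y^*\|}{\sqrt2\,n} \to 1.$$
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:stop}, $Y=yy^\top$ for a hyperplane cut $y$
of $T(M)$.  The first two limits follow from Theorem~\ref{thm:value}
and (F5).  Write $Y^*=\sigma\sigma^\top$.  Theorem~\ref{thm:overlap},
applied to Example~\ref{ex:hyperplane}, gives $y \cdot \sigma = o(n)$.
The third limit follows from $\|Y-Y^*\|^2 = 2n^2-2(y \cdot \sigma)^2$.
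Since $y \cdot y = n$, the same theorem with $\epsilon=1/2$ gives
$y^\top My < H(M)-cn$ with high probability.  Hence $4/\pi<e_*$.
\end{proof}

Numerically $4/(\pi e_*) \approx 0.834$.  The theorem also gives
information about the basins considered at the end of \cite{FKP}.
Seen from $I$, the starting points that lead to a given vertex fill a
fraction $2^{1-n}$ of all directions, by sign symmetry.  So do the
points closest to that vertex.  For $n=3$ the two sets agree up to
measure zero.  As $n$ grows, they share a vanishing fraction of their
directions.

Our results are asymptotic, and we have not tried to obtain rates.
They do not apply to algorithms that keep using the weights, such as
the message passing method of \cite{Montanari}.  The proofs rely on
the Gaussian density, and with discrete weights the exact SDP solution
may well identify the instance.  We do not know whether
Theorem~\ref{thm:iteration} has an analogue for random unweighted
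graphs, or for a starting point that is uniform in the whole
elliptope.

\end{document}
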